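# The Maximal Regularity Hexagon for Convex Gradient Flows

Claude

*Autonomous unpublished manuscript*

We determine the fractional Sobolev (Bessel potential) spaces $H^{s,p}$ in time, $1<p<\infty$, in which all gradient flows of convex functionals on Hilbert spaces have maximal regularity. For initial data in the domain of the subdifferential, this is the case if and only if $\max\{1/2,1/p\}-1<s<\min\{1/2,1/p\}$. The constants are independent of the functional and of the space, and for $s<0$ the force may be a distribution in time. The proof rests on a square function estimate for the duality gap of the Brezis-Ekeland principle. The same estimate gives the sharp worst-case convergence orders of the backward Euler scheme, on uniform and on adapted partitions, throughout this range.

Keywords: Gradient flow, maximal regularity, Brezis-Ekeland principle, rough forcing, Euler method

Mathematics Subject Classification: 35K55, 47J35, 42B25, 65M15

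## 1. Introduction

Let $H$ be a real Hilbert space with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$, and let $\phi:H\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous. We study the time regularity of the *gradient flow*

$$u'+\partial\phi(u)\ni f\quad\text{in }(0,T),\qquad u(0)=u_0. \tag{1}$$

We assume throughout that $\partial\phi(u_0)\neq\emptyset$, and we fix $\xi_0\in\partial\phi(u_0)$.

By a theorem of *Brezis* [7, Thm. 3.6], $f\in L^2(0,T;H)$ implies $u'\in L^2(0,T;H)$. This is the setting of the discrete Brezis-Ekeland principle of *Stefanelli* [15]. The Euler scheme converges with order $1/2$ for such forces, and with order $1$ for forces of bounded variation [12]. These facts leave open how much of the regularity of $f$ is inherited by $u'$, how rough $f$ may be, and how fast the scheme converges for other forces.

We answer these questions in the scale $H^{s,p}(0,T;H)$, $s\in\mathbb R$, $1<p<\infty$. Set

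$$a=\min\{1/2,\,1/p\},\qquad b=\max\{1/2,\,1/p\}.$$

The relevant condition is

$$b-1<s<a. \tag{2}$$

In the $(1/p,s)$-plane, this is the open hexagon with vertices

$$(0,0),\quad(\tfrac12,\tfrac12),\quad(1,\tfrac12),\quad(1,0),\quad(\tfrac12,-\tfrac12),\quad(0,-\tfrac12).$$

Brezis' theorem corresponds to its center. Our main result (Theorems 2.1 and 6.1) is the following.

> **(Maximal regularity)** Under (2), problem (1) has a unique solution in $H^{s+1,p}(0,T;H)$ for every $f\in H^{s,p}(0,T;H)$, and
> $$\|u'\|_{H^{s,p}(0,T;H)}\le C(s,p,T)\,\|f-\xi_0\|_{H^{s,p}(0,T;H)}. \tag{3}$$
> If (2) is violated, then (3) fails, even for smooth forces, for the constraint $u\ge0$ in $H=L^2(0,1)$.

No growth, coercivity, compactness, or differentiability is required of $\phi$. For $s>0$, estimate (3) gives fractional differentiability of the velocity and of the reaction $f-u'$. It applies, for instance, to obstacle problems, the Stefan problem, and the total variation flow. For $s<0$, it yields a solution theory for distributional forces. In particular, $f$ may be the derivative of any Hölder continuous path of exponent larger than $1/2$, and $\phi$ may be the indicator of a convex set with empty interior.

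The second result (Theorems 5.1 and 6.2) concerns time discretization.

> **(Convergence)** Under (2), the uniform error of the backward Euler scheme with averaged forces is $O(\tau^{s+1-b})$ on every partition of diameter $\tau$, and $O(N^{-s-1/2})$ on a suitable partition with $N$ steps. Neither exponent can be improved in general.

The solution map is nonlinear, so the duality and interpolation arguments of the linear theory do not apply directly. We work instead with the Brezis-Ekeland gap evaluated at *two different times*,

$$L(x,y)=\phi(u(x))+\phi^*(\xi(y))-(\xi(y),u(x))\ge0,\qquad \xi=f-u', \tag{4}$$

where $\phi^*$ is the conjugate of $\phi$. The proof relies on two observations.

First, testing $L$ with a product of mean-zero functions removes both $\phi$ and $\phi^*$. Hence local averages of $L$ control the wavelet coefficients of $u$, up to those of the force.

Second, the averages of $L$ at two different scales satisfy an exact identity, whose remainder does not see the affine part of $u$. The sharp change-of-aperture inequalities for conical square functions then close the estimate. Their two exponents are exactly $a$ and $b$.

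## 2. The Brezis-Ekeland principle for rough forces

Condition (2) is assumed in Sections 2–5. We write $\sigma=s+1$, so that

$$b<\sigma<1+a\le 3/2 .$$

The letter $C$ denotes constants depending only on $s$, $p$, and $T$.

The space $H^{s,p}(\mathbb R;H)$ has norm $\|(1-\partial_t^2)^{s/2}v\|_{L^p}$, and spaces on intervals are defined by restriction. We use classical linear results on these spaces [16, 17, 18]. They carry over to $H$-valued functions, with constants independent of $H$, by the Marcinkiewicz-Zygmund extension theorem. Set

$$X=H^{\sigma,p}(0,T;H),\qquad Y=H^{s,p}(0,T;H).$$

Condition (2) implies $1/p-1<s<1/p$. In this range, indicators of intervals are uniformly bounded multipliers of $H^{s,p}(\mathbb R;H)$ [17]. Consequently, extension by zero is bounded on $Y$, the space $C_c^\infty((0,T);H)$ is dense in $Y$, and the dual of $Y$ is $H^{-s,p'}(0,T;H)$.

Since $\sigma>b$, the Sobolev embeddings give $X\subset C([0,T];H)\cap H^{-s,p'}(0,T;H)$. Therefore, for smooth $f$,

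$$\Big|\int_0^t(f,v)\Big|\le C\|f\|_Y\|v\|_X\qquad\forall v\in X,\ t\in[0,T]. \tag{5}$$

We denote by $\langle f,v\rangle$ the continuous extension of $\int_0^T(f,v)$ to $Y\times X$. By density, for $v\in X$ and smooth scalar $\zeta$,

$$\langle v',\zeta v\rangle=\tfrac12\zeta(T)|v(T)|^2-\tfrac12\zeta(0)|v(0)|^2-\tfrac12\int_0^T\zeta'|v|^2. \tag{6}$$

Let $\Phi(v)=\int_0^T\phi(v)$ for $v\in X$, and $\Phi^*(\xi)=\sup_{v\in X}\big(\langle\xi,v\rangle-\Phi(v)\big)$ for $\xi\in Y$. Given $f\in Y$, we define the Brezis-Ekeland functional $J:X\to[0,\infty]$ by

$$J(v)=\Phi(v)+\Phi^*(f-v')-\langle f-v',v\rangle+\tfrac12|v(0)-u_0|^2 .$$

We call $u\in X$ a *solution* of (1) if $J(u)=0$. Equivalently, $u(0)=u_0$, $\Phi(u)<\infty$, and

$$\langle f-u',v-u\rangle\le\Phi(v)-\Phi(u)\qquad\forall v\in X. \tag{7}$$

**Theorem 2.1 (Maximal regularity).** *Assume (2). For every $f\in Y$ there is exactly one solution $u\in X$ of (1), and*

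$$\|u-u_0\|_X\le C\|f-\xi_0\|_Y. \tag{8}$$

*The solutions corresponding to two forces satisfy*

$$\|u_1-u_2\|^2_{C([0,T];H)}\le C\big(\|f_1-\xi_0\|_Y+\|f_2-\xi_0\|_Y\big)\|f_1-f_2\|_Y. \tag{9}$$

*If also $f\in L^1(0,T;H)$, then $u$ is the weak solution of Bénilan & Brezis [6]. In particular, (1) holds almost everywhere if $s\ge0$ or $f\in L^2(0,T;H)$.*

### 2.1. Earlier work

The null-minimization principle is due to *Brezis & Ekeland* [8] and *Nayroles* [11]. Our starting point is its use in [15] as a quantitative measure of error, which can be localized in time. Recent developments include the error identities of *Antil, Kaltenbach & Kirk* [1] and the metric principle of *Aubin-Frankowski, Sodini & Stefanelli* [4].

For linear operators, the case $s=0$ of (3) is the theorem of *de Simon* [10]. For subdifferentials, an account of the $L^2$ theory is given by *Arendt & Hauer* [2].

The closest earlier work known to us is that of *Savaré* [14] on parabolic variational inequalities in a Hilbert triple. He develops an $L^2$-based Besov theory which reaches forces of time order $-1/2$ and solutions of time order $3/2$. The two critical exponents on the line $p=2$ thus go back to his paper. The contribution here is the exact two-parameter range, for arbitrary $\phi$.

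Optimal Euler estimates for the classical data classes are due to *Rulla* [13], *Savaré* [14], and *Nochetto, Savaré & Verdi* [12]. As in those works, we exploit the numerical dissipation of the scheme.

From harmonic analysis we take the tent spaces of *Coifman, Meyer & Stein* [9] and the change-of-aperture theorem of *Auscher* [5]. Comparing two scales with a large fixed ratio and then absorbing is an idea familiar from Campanato's regularity method.

## 3. The a priori estimate

In this section we work on the whole line. We write $B(t,r)=(t-r,t+r)$ and

$$[v]=\big\||\partial_t|^\sigma v\big\|_{L^p(\mathbb R;H)}.$$

For a scalar kernel $k$, we put $k_r=k(\cdot/r)/r$.

### 3.1. Square functions

For a measurable $E:\mathbb R\times(0,\infty)\to[0,\infty]$, define

$$\mathcal SE(t)=\Big(\int_0^\infty E(t,r)\,\frac{dr}{r^{1+2\sigma}}\Big)^{1/2},\qquad \mathcal N(E)=\|\mathcal SE\|_{L^p(\mathbb R)}.$$

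Thus $\mathcal N(E)$ is a norm of $\sqrt E$. The functional $\mathcal N$ is monotone and countably subadditive, and for $\lambda>0$,

$$\mathcal N(\lambda E)=\lambda^{1/2}\mathcal N(E),\qquad \mathcal N\big(E(\cdot,\lambda\,\cdot)\big)=\lambda^\sigma\mathcal N(E),\qquad \mathcal N\big(\sqrt{E_1E_2}\big)^2\le\mathcal N(E_1)\,\mathcal N(E_2).$$

For a locally integrable $F\ge0$ on the half-plane, set

$$A_\lambda F(t,r)=\int_{B(t,\lambda r)}F(y,r)\,dy .$$

Then $\mathcal SA_\lambda F$ is the conical square function of aperture $\lambda$ of $r^{1/2-\sigma}F^{1/2}$. Auscher's theorem [5] in dimension one states that

$$C^{-1}\lambda^{a}\,\mathcal N(A_1F)\le\mathcal N(A_\lambda F)\le C\lambda^{b}\,\mathcal N(A_1F)\qquad\forall\lambda\ge1. \tag{10}$$

We also need the Littlewood-Paley inequalities [16], applied to $|\partial_t|^\sigma v$ for $v\in W^{2,p}(\mathbb R;H)$. Let $\psi$ be the fourth derivative of a fixed nonzero even function in $C_c^\infty(-1,1)$. Then

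$$C^{-1}[v]\le\mathcal N\big(|\psi_r*v|^2\big)\le C[v]. \tag{11}$$

Moreover, for each fixed kernel $k$ with Fourier transform in $C_c^\infty(\mathbb R\setminus\{0\})$,

$$\mathcal N\big(A_1(r^{-1}|k_r*v|^2)\big)\le C[v]. \tag{12}$$

We call $(u,g)$ a *regular pair* if the following hold:

- $g\in C_c^\infty(\mathbb R;H)$ and $u\in W^{2,\infty}(\mathbb R;H)$;
- $u$, $u'$, and $u''$ decay exponentially as $|t|\to\infty$;
- $\xi(t):=g'(t)-u'(t)\in\partial\phi(u(t))$ for all $t$.

For such a pair, $\phi(u)$ and $\phi^*(\xi)$ are finite and continuous. With $L$ as in (4), define the *local gap*

$$G(t,r)=\frac1r\iint_{B(t,r)^2}L(x,y)\,dx\,dy .$$

**Proposition 3.1 (A priori estimate).** *Every regular pair satisfies $[u]+\mathcal N(G)\le C[g]$.*

The proof occupies the rest of this section. Fenchel's equality gives

$$L(x,y)+L(y,x)=(\xi(x)-\xi(y),u(x)-u(y)).$$

We therefore introduce

$$m(y,r)=\big(\xi(y+r)-\xi(y-r),\,u(y+r)-u(y-r)\big)\ge0,\qquad \mu=\mathcal N(A_1m).$$

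We first check that $\mu<\infty$. Here $K$ denotes constants that may depend on the pair. For $r\le1$ we have $A_1m(t,r)\le Kr^3e^{-|t|/K}$. For $r\ge1$ we have $A_1m(t,r)\le K\int_{B(t,2r)}|u|$. The latter is bounded, and it is exponentially small in $|t|$ when $r\le|t|/4$. As $\sigma<3/2$, it follows that

$$\mathcal SA_1m(t)\le K(1+|t|)^{-\sigma}.$$

This function is in $L^p$, because $\sigma>1/p$.

### 3.2. The gap controls the solution

**Lemma 3.2.** *We have $[u]\le C(\mathcal N(G)+[g])$ and $\mathcal N(G)\le C\mu$.*

**Proof.** Write $\psi=\alpha'$, where $\alpha\in C_c^\infty(-1,1)$ has mean zero. Since $(g-u)'=\xi$,

$$\psi_r*(g-u)(t)=\int\alpha\Big(\frac{t-y}r\Big)\xi(y)\,dy .$$

Both $\psi$ and $\alpha$ have mean zero, so the terms $\phi(u(x))$ and $\phi^*(\xi(y))$ drop out of the following integral:

$$\iint\psi_r(t-x)\,\alpha\Big(\frac{t-y}r\Big)L(x,y)\,dx\,dy=\big(\psi_r*(u-g)(t),\ \psi_r*u(t)\big).$$

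As $L\ge0$, the left-hand side is at most $CG(t,r)$. Hence

$$|\psi_r*u(t)|^2\le CG(t,r)+|\psi_r*g(t)|^2,$$

and (11) gives the first assertion.

Next, symmetrizing $L$ and changing variables, we obtain

$$G(t,r)\le\frac2r\int_0^r\!\int_{B(t,r)}m(y,\varrho)\,dy\,d\varrho=2\int_1^\infty A_\lambda m(t,r/\lambda)\,\frac{d\lambda}{\lambda^2}.$$

Therefore

$$(\mathcal SG)^2\le2\int_1^\infty\lambda^{-2-2\sigma}(\mathcal SA_\lambda m)^2\,d\lambda\le2\sum_{j\ge0}2^{-j(1+2\sigma)}(\mathcal SA_{2^{j+1}}m)^2 .$$

By (10), $\mathcal N(G)\le C\sum_{j\ge0}2^{-j(1/2+\sigma-b)}\mu\le C\mu$. □

### 3.3. Two local seminorms

Fix an even $\kappa\in C_c^\infty(-1,1)$ with $\kappa\ge0$ and $\int\kappa=1$. Fix also $\zeta_0\in C_c^\infty(-6,6)$ with $\zeta_0=1$ on $[-5,5]$. Given $v\in W^{2,p}(\mathbb R;H)$, $t\in\mathbb R$, and $R>0$, we remove the affine part of $v$ and localize:

$$\ell_v(y)=(\kappa_R*v)(t)+(y-t)\,(\kappa_R*v')(t),\qquad z_v(y)=\zeta_0\Big(\frac{y-t}R\Big)\big(v(y)-\ell_v(y)\big).$$

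For $M\ge1$, define

$$P_v(t,R)=\|z_v\|^2_{\dot H^{1/2}}+\|z_v\|^2_{L^\infty},\qquad Q^M_v(t,R)=\frac1R\big\|z_v(\cdot+R/M)-z_v(\cdot-R/M)\big\|^2_{L^2},$$

where $\|z\|_{\dot H^{1/2}}=\||\partial_t|^{1/2}z\|_{L^2}$. The square roots of these quantities are seminorms in $v$.

Since $\sigma<1+a$ and $b-a<1/2$, we can fix an exponent $\gamma$ with

$$0<\sigma-a<\gamma<\min\{1,\ \sigma+\tfrac12-b\}. \tag{13}$$

**Lemma 3.3.** *For all $v\in W^{2,p}(\mathbb R;H)$ and $M\ge1$,*

$$\mathcal N(P_v)\le C[v],\qquad \mathcal N(Q_v^M)\le CM^{-\gamma}[v].$$

**Proof.** Choose a real even kernel $\eta$ whose Fourier transform $\mathcal F\eta$ lies in $C_c^\infty(\mathbb R\setminus\{0\})$ and satisfies $\int_0^\infty\mathcal F\eta(r)\,dr/r=1$. With $v_\varrho=\eta_\varrho*v$, Calderón's formula $v=\int_0^\infty v_\varrho\,d\varrho/\varrho$ converges in $W^{2,p}$. Set

$$W(y,\varrho)=\frac1\varrho\sum_{j=0}^2\varrho^{2j}\,|v_\varrho^{(j)}(y)|^2,\qquad E_\lambda(t,R)=\int_{B(t,6R)}W(y,R/\lambda)\,dy .$$

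Since $E_\lambda(t,R)=A_{6\lambda}W(t,R/\lambda)$, inequalities (10) and (12) yield

$$\mathcal N(E_\lambda)\le C\lambda^{-\sigma}(1+\lambda)^b[v]\qquad\forall\lambda>0. \tag{14}$$

Fix $(t,R)$, and write $\varrho=R/\lambda$, $B=B(t,6R)$, and $z=z_{v_\varrho}$.

Suppose that $\lambda\ge1$. For any $w$, moving the derivative onto $\kappa_R$ shows that $\|\ell_w\|_{L^2(B)}+R\|\ell_w'\|_{L^2(B)}\le C\|w\|_{L^2(B)}$. Hence

$$\|z\|_{L^2}^2\le C\varrho E_\lambda,\qquad\|z'\|_{L^2}^2\le C\varrho^{-1}E_\lambda .$$

If $\lambda\le1$, we apply Poincaré's inequality twice and get

$$R^{-1}\|z\|_{L^2}^2+R\|z'\|_{L^2}^2\le CR^3\int_B|v_\varrho''|^2\le C\lambda^3E_\lambda .$$

We insert these bounds into the elementary inequalities

$$P_{v_\varrho}\le C\|z\|_{L^2}\|z'\|_{L^2},\qquad Q^M_{v_\varrho}\le\frac4R\min\Big\{\|z\|^2_{L^2},\ \frac{R^2}{M^2}\|z'\|^2_{L^2}\Big\}.$$

This gives $P_{v_\varrho}\le C\min\{1,\lambda^3\}E_\lambda$. For $\lambda\le1$ it gives $Q^M_{v_\varrho}\le CM^{-2}\lambda^3E_\lambda$, and for $\lambda\ge1$,

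$$Q^M_{v_\varrho}\le C\min\{\lambda^{-1},\lambda M^{-2}\}E_\lambda\le CM^{-2\gamma}\lambda^{2\gamma-1}E_\lambda .$$

By Calderón's formula, Minkowski's inequality, and (14),

$$\mathcal N(P_v)\le C[v]\Big(\int_0^1\lambda^{3/2-\sigma}\frac{d\lambda}\lambda+\int_1^\infty\lambda^{b-\sigma}\frac{d\lambda}\lambda\Big),$$

$$\mathcal N(Q^M_v)\le CM^{-\gamma}[v]\Big(\int_0^1\lambda^{3/2-\sigma}\frac{d\lambda}\lambda+\int_1^\infty\lambda^{\gamma-1/2+b-\sigma}\frac{d\lambda}\lambda\Big).$$

All integrals converge, by $b<\sigma<3/2$ and (13). □

### 3.4. Comparison of two scales

**Lemma 3.4 (Two-scale inequality).** *For all $t\in\mathbb R$, $R>0$, and $M>1$,*

$$A_Mm(t,R/M)\le M^{-2}A_4m(t,R)+C\Big(\sqrt{P_gP_u}+Q_u^M+M^{-2}Q_u^1\Big)(t,R), \tag{15}$$

*with $C$ independent of $M$.*

**Proof.** Put $h=R/M$ and $\chi=\frac12\mathbf 1_{(-1,1)}$, and write

$$d_rv=\frac{v(\cdot+r)-v(\cdot-r)}{2r}=\chi_r*v' .$$

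Then $m(\cdot,r)=4r^2(d_r\xi,d_ru)$.

Take $\rho\in C_c^\infty(B(t,3R))$ with $0\le\rho\le1$, $\rho=1$ on $B(t,2R)$, and $|\rho'|\le C/R$. We use at each scale the cutoff averaged at the *other* scale:

$$\theta_h=\chi_R*\rho,\qquad\theta_R=\chi_h*\rho .$$

Both cutoffs take values in $[0,1]$, equal $1$ on $B(t,R)$, vanish outside $B(t,4R)$, and have derivative bounded by $C/R$. Since convolutions commute,

$$\int\theta_h\,d_h\xi=\int\rho\;(\chi_R*\chi_h*\xi')=\int\theta_R\,d_R\xi .$$

We take the scalar product of this identity with the constant vector $w=\ell_u'$ and deduce that

$$\int\theta_h\,m(\cdot,h)-M^{-2}\int\theta_R\,m(\cdot,R)=Z_h-M^{-2}Z_R, \tag{16}$$

where $Z_r=4r^2\int\theta_r\,(d_r\xi,\,d_ru-w)$ for $r\in\{h,R\}$.

On $B(t,4R)$ we have $d_ru-w=d_rz_u$ and $d_r\xi=(d_rz_g)'-(d_rz_u)'$. An integration by parts gives

$$Z_r=4r^2\int\big((d_rz_g)',\,\theta_r\,d_rz_u\big)+2r^2\int\theta_r'\,|d_rz_u|^2 .$$

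By Plancherel's theorem, the first term is bounded in modulus by $4\|rd_rz_g\|_{\dot H^{1/2}}\|\theta_r\,rd_rz_u\|_{\dot H^{1/2}}$. The operator $rd_r$ is a contraction on $L^2$ and on $\dot H^{1/2}$. Furthermore,

$$\|\theta_rz\|^2_{\dot H^{1/2}}\le C\big(\|z\|^2_{\dot H^{1/2}}+R^{-1}\|z\|^2_{L^2}\big),\qquad R^{-1}\|z_u\|^2_{L^2}\le12\|z_u\|^2_{L^\infty}.$$

The first term is thus at most $C\sqrt{P_gP_u}$ in modulus. The second is bounded by $CQ_u^M$ if $r=h$, and by $CQ_u^1$ if $r=R$. Since $m\ge0$, inequality (15) follows from (16). □

**Proof of Proposition 3.1.** We apply $\mathcal N$ to (15), in the variables $(t,R)$. By the lower bound in (10), the left-hand side gives

$$M^{-\sigma}\mathcal N(A_Mm)\ge C^{-1}M^{a-\sigma}\mu .$$

By (10) and Lemma 3.3, the right-hand side gives at most

$$C\big(M^{-1}\mu+[g]^{1/2}[u]^{1/2}+M^{-\gamma}[u]\big).$$

Lemma 3.2 shows that $[u]\le C(\mu+[g])$. As $\gamma<1$, we arrive at

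$$\mu\le CM^{\sigma-a-\gamma}(\mu+[g])+CM^{\sigma-a}[g]^{1/2}(\mu+[g])^{1/2}.$$

By (13), we can fix $M$, depending only on $s$ and $p$, such that $CM^{\sigma-a-\gamma}\le1/2$. Since $\mu$ is finite, Young's inequality yields $\mu\le C[g]$. Lemma 3.2 concludes the proof. □

## 4. Well-posedness and maximal regularity

We now prove Theorem 2.1. Replace $\phi$ by $\phi(u_0+\cdot)-\phi(u_0)-(\xi_0,\cdot)$, $u$ by $u-u_0$, and $f$ by $f-\xi_0$. We may then assume that

$$u_0=\xi_0=0,\qquad\phi\ge\phi(0)=0 .$$

### 4.1. Smooth forces

Let $f\in C_c^\infty((0,T);H)$, extended by zero, and put $g(t)=\int_{t-T}^tf$. Then $g\in C_c^\infty((0,2T);H)$, $g'=f$ on $(0,T)$, and

$$[g]\le C\big(\|g\|_{H^{s,p}(\mathbb R;H)}+\|g'\|_{H^{s,p}(\mathbb R;H)}\big)\le C\|f\|_Y .$$

For $\varepsilon>0$, set

$$\phi_\varepsilon(v)=\min_{w\in H}\Big\{\phi(w)+\frac{|v-w|^2}{2\varepsilon}\Big\}+\frac\varepsilon2|v|^2 .$$

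The gradient $\nabla\phi_\varepsilon$ is Lipschitz continuous, strongly monotone, and zero at the origin. Let $u_\varepsilon$ solve $u_\varepsilon'+\nabla\phi_\varepsilon(u_\varepsilon)=g'$ on $\mathbb R$, with $u_\varepsilon=0$ on $(-\infty,0]$.

By strong monotonicity, $u_\varepsilon$ decays exponentially. The equation and the Lipschitz bound give the same decay for $u_\varepsilon'$ and $u_\varepsilon''$. Hence $(u_\varepsilon,g)$ is a regular pair for $\phi_\varepsilon$. Denoting its local gap by $G_\varepsilon$, we obtain from Proposition 3.1, uniformly in $\varepsilon$,

$$[u_\varepsilon]+\mathcal N(G_\varepsilon)\le C\|f\|_Y . \tag{17}$$

To recover the full norm, split $u_\varepsilon=u_{\rm lo}+u_{\rm hi}$ by a smooth Fourier cutoff at frequency one. As $\sigma<2$, Mikhlin's theorem gives

$$\|u_{\rm hi}\|_{H^{\sigma,p}(\mathbb R;H)}+\|u_{\rm lo}''\|_{L^p(\mathbb R;H)}\le C[u_\varepsilon].$$

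On $(-1,0)$ we have $u_{\rm lo}=-u_{\rm hi}$, so Poincaré's inequality bounds $u_{\rm lo}$ in $W^{2,p}(-1,T;H)$ by $C[u_\varepsilon]$. Thus $\|u_\varepsilon\|_X\le C\|f\|_Y$.

As $\varepsilon\to0$, the functionals $\phi_\varepsilon$ converge to $\phi$ in the sense of Mosco. Hence their resolvents converge pointwise [3], and $u_\varepsilon$ converges uniformly on $[0,T]$ to the strong solution $u$ of (1) [7, Thm. 3.16]. Since $X$ is reflexive, $u\in X$ and (8) holds. Integrating the subgradient inequality gives (7).

For two smooth forces, monotonicity gives

$$\tfrac12|u_1(t)-u_2(t)|^2\le\int_0^t(f_1-f_2,u_1-u_2).$$

Estimate (9) then follows from (5) and (8).

### 4.2. General forces

Given $f\in Y$, choose $f_n\in C_c^\infty((0,T);H)$ with $f_n\to f$ in $Y$. By (8) and (9), the solutions $u_n$ converge to some $u$, uniformly and weakly in $X$. Both estimates pass to the limit.

So does (7). Indeed, $\langle f_n,v-u_n\rangle$ and $\langle u_n',v\rangle$ converge by the strong convergence of $f_n$ and the weak convergence of $u_n$. The term $\langle u_n',u_n\rangle$ converges by (6), and $\Phi(u)\le\liminf\Phi(u_n)$ by Fatou's lemma. The choice $v=0$ shows that $\Phi(u)<\infty$. Hence $u$ is a solution.

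If $f\in Y\cap L^1(0,T;H)$, shrinking the support by a dilation and mollifying produces $f_n$ that converge in both spaces. Then $u$ is the weak solution by definition. A weak solution which is absolutely continuous is strong [7, Ch. III], and this gives the last assertion of the theorem.

### 4.3. Uniqueness

Let $u_1,u_2$ be solutions for the same force. Put $e=u_1-u_2$ and $\zeta(t)=1-t/T$. Choose $v=u_1-\zeta e$ in (7) for $u_1$, and $v=u_2+\zeta e$ in (7) for $u_2$. Adding the two inequalities and using the convexity of $\phi$, we get $\langle e',\zeta e\rangle\le0$. By (6), this reads $\frac1{2T}\int_0^T|e|^2\le0$. The proof of Theorem 2.1 is complete. □

## 5. Error control for the Euler scheme

Consider a partition $0=t^0<\dots<t^N=T$, with intervals $I^i=(t^{i-1},t^i)$, steps $\tau^i=t^i-t^{i-1}$, and diameter $\tau=\max_i\tau^i$. Every $f\in Y$ has a continuous primitive $g\in X$, so the averages

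$$f^i=\frac{g(t^i)-g(t^{i-1})}{\tau^i}$$

are well defined and depend continuously on $f$.

For $V\in H^{N+1}$, write $\delta V^i=(V^i-V^{i-1})/\tau^i$, and let $\widehat V$ be the piecewise affine interpolant. The Euler solution $U$ is given by

$$\delta U^i+\partial\phi(U^i)\ni f^i\quad\text{for }i=1,\dots,N,\qquad U^0=u_0 .$$

**Theorem 5.1 (Convergence orders).** *Assume (2), let $f\in Y$, and let $u$ solve (1). For every partition,*

$$\|u-\widehat U\|_{C([0,T];H)}\le C\tau^{s+1-b}\,\|f-\xi_0\|_Y . \tag{18}$$

*For every $N$ there is a partition with $N$ steps, depending on the data, for which*

$$\|u-\widehat U\|_{C([0,T];H)}\le CN^{-s-1/2}\,\|f-\xi_0\|_Y . \tag{19}$$

Both bounds come from one function that controls the error on all partitions.

**Lemma 5.2.** *There is a nonnegative $S\in L^p(0,T)$ with $\|S\|_{L^p}\le C\|f-\xi_0\|_Y$ such that, for every partition,*

$$\|u-\widehat U\|^2_{C([0,T];H)}\le C\sum_{i=1}^N(\tau^i)^{2\sigma}\Big(\frac1{\tau^i}\int_{I^i}S\Big)^2 . \tag{20}$$

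**Proof.** We normalize as in Section 4. Consider first the regular pair of Subsection 4.1 and the Euler scheme for $\phi_\varepsilon$, and omit the index $\varepsilon$. Put $S=\mathcal S(G+P_u)$. By (17) and Lemma 3.3, $\|S\|_{L^p}\le C\|f\|_Y$. Set

$$e^i=U^i-u(t^i),\qquad \Xi^i=f^i-\delta U^i,\qquad\xi^i=\frac1{\tau^i}\int_{I^i}\xi,\qquad v^i=(\kappa_{\tau^i}*u)(t^i).$$

Then $e^i-e^{i-1}=\tau^i(\xi^i-\Xi^i)$. We use in turn $\Xi^i\in\partial\phi(U^i)$, Fenchel's inequality, and Jensen's inequality:

$$\begin{aligned}(e^i-e^{i-1},U^i-v^i)&\le\tau^i\big(\phi(v^i)+\phi^*(\xi^i)-(\xi^i,v^i)\big)\\&\le\int_{I^i}\int\kappa_{\tau^i}(t^i-x)\,L(x,y)\,dx\,dy\le CG(t^i,\tau^i).\end{aligned}$$

Now $U^i-v^i=e^i+(u(t^i)-v^i)$ and $2(e^i-e^{i-1},e^i)=|e^i|^2-|e^{i-1}|^2+|e^i-e^{i-1}|^2$. Young's inequality therefore gives

$$|e^i|^2-|e^{i-1}|^2\le CG(t^i,\tau^i)+|u(t^i)-v^i|^2 . \tag{21}$$

Let $\Pi u$ be the nodal affine interpolant of $u$, and put

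$$\Lambda^i=G(t^i,\tau^i)+|u(t^i)-v^i|^2+\sup_{I^i}|u-\Pi u|^2 .$$

If $t\in I^i$ and $2\tau^i<R<4\tau^i$, then $B(t^i,\tau^i)\subset B(t,R)$. Both $\Pi$ and convolution with $\kappa_{\tau^i}$ reproduce affine functions, so that $\Lambda^i\le C(G+P_u)(t,R)$. Integration in $R$ yields

$$\Lambda^i\le C(\tau^i)^{2\sigma}S(t)^2\qquad\forall t\in I^i.$$

We may thus replace $S(t)$ by its mean over $I^i$. Summing (21) and adding the interpolation error proves (20).

Finally, we let $\varepsilon\to0$ and then $f_n\to f$, as in Section 4. In each limit, the exact solutions converge uniformly, and the Euler solutions converge on every fixed partition. The functions $S$ converge weakly in $L^p(0,T)$ along a subsequence that does not depend on the partition. Hence (20) is preserved. □

**Proof of Theorem 5.1.** Let $q=\min\{p,2\}=1/b$ and $\Sigma=\|S\|_{L^q(0,T)}\le C\|f-\xi_0\|_Y$. By Hölder's inequality, the sum in (20) is at most

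$$\sum_{i=1}^N(\tau^i)^{2(\sigma-b)}\|S\|^2_{L^q(I^i)} .$$

Since $q\le2$, this is bounded by $\tau^{2(\sigma-b)}\Sigma^2$, which proves (18).

For (19), we may assume $\Sigma>0$. Choose the nodes so that

$$\int_{I^i}\big(S^q+\Sigma^q/T\big)=\frac{2\Sigma^q}N\quad\text{for } i=1,\dots,N.$$

Then $\tau^i\le2T/N$ and $\|S\|_{L^q(I^i)}\le(2/N)^b\Sigma$. The sum is therefore at most $CN^{1-2\sigma}\Sigma^2$. □

The partition in (19) is built from the exact problem, so (19) is an approximation result and not an adaptive algorithm.

### 5.1. Approximate minimizers

Consider the discrete Brezis-Ekeland functional

$$J_N(V)=\sum_{i=1}^N\tau^i\big(\phi(V^i)+\phi^*(f^i-\delta V^i)-(f^i-\delta V^i,V^i)\big)+\tfrac12|V^0-u_0|^2 .$$

It satisfies $\max_i|V^i-U^i|^2\le2J_N(V)$ [15, Cor. 5.2]. Combining this with (18) gives the counterpart of [15, (22)–(23)] in the whole hexagon.

**Corollary 5.3.** *Under the assumptions of Theorem 5.1, every $V\in H^{N+1}$ satisfies*

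$$\|u-\widehat V\|_{C([0,T];H)}\le C\tau^{s+1-b}\|f-\xi_0\|_Y+(2J_N(V))^{1/2}.$$

## 6. Optimality

One functional shows that both the range (2) and the convergence orders are sharp. Let $H=L^2(0,1)$, with variable $x$, and let $\phi$ be the indicator of $\{v\ge0\}$. We can take $\xi_0=0$ for every $u_0\ge0$, and by rescaling time we assume $T=1$.

If $f=g'$, with $g$ smooth and $g(0)=0$, the exact and the discrete solutions are given pointwise by

$$u(t,x)=u_0(x)+g(t,x)+\max_{0\le r\le t}\big(u_0(x)+g(r,x)\big)^-,$$

$$U^i=\big(U^{i-1}+g(t^i)-g(t^{i-1})\big)^+ .$$

For $\omega\in C_c^\infty(-1/8,1/8)$, we use the *standing* and the *travelling* spike

$$g^{\rm st}_\omega(t,x)=-\omega\big(t-\tfrac12\big),\qquad g^{\rm tr}_\omega(t,x)=-\omega\big(t-\tfrac{1+x}4\big).$$

With $u_0=0$, both produce a solution which vanishes for $t\le1/8$ and equals $\max\omega$ for $t\ge5/8$. For every $\nu\in\mathbb R$,

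$$\|g^{\rm st}_\omega\|_{H^{\nu,p}(\mathbb R;H)}=\|\omega\|_{H^{\nu,p}(\mathbb R)},\qquad\|g^{\rm tr}_\omega\|_{H^{\nu,p}(\mathbb R;H)}\le2\|\omega\|_{H^{\nu,2}(\mathbb R)}\quad\text{if }p\ge2. \tag{22}$$

The equality holds for all $p$. For the inequality, let $\Omega=(1-\partial_t^2)^{\nu/2}\omega$. The function $t\mapsto\int_0^1|\Omega(t-\frac{1+x}4)|^2dx$ is bounded by $4\|\Omega\|_{L^2}^2$ in both $L^1(\mathbb R)$ and $L^\infty(\mathbb R)$, hence also in $L^{p/2}(\mathbb R)$.

### 6.1. The hexagon is exact

**Theorem 6.1.** *Let $1<p<\infty$, and let $H$ and $\phi$ be as above.*

*(i) If $s\ge a$, there are $u_0\ge0$ and a constant force for which $u'\notin H^{s,p}(0,1;H)$.*

*(ii) If $s\le b-1$, there are smooth forces $f_n\to0$ in $H^{s,p}(0,1;H)$ such that, for $u_0=0$, the velocities $u_n'$ do not tend to zero even as distributions.*

**Proof.** (i) Every $w\in H^{a,p}(0,1;H)$ satisfies

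$$\|w(\cdot+h)-w\|_{L^p(0,1-h;H)}=o(h^a)\quad\text{as }h\to0. \tag{23}$$

This follows from the standard bound by $Ch^a\|w\|_{H^{a,p}}$ and the density of smooth functions.

Take $f=-1$, so that $u(t,x)=(u_0(x)-t)^+$, and let $w=u'$. If $p\ge2$, choose $u_0=1/2$. The norm in (23) then equals $h^{1/p}=h^a$ for $h<1/2$. If $p\le2$, choose $u_0(x)=x$. Then $|u'(t+h)-u'(t)|=h^{1/2}=h^a$ for all $t\in(0,1-h)$. In both cases (23) fails, so $u'\notin H^{a,p}(0,1;H)\supset H^{s,p}(0,1;H)$.

(ii) Let $q=\min\{p,2\}$. Since $b=1/q$, the space $H^{b,q}(\mathbb R)$ does not embed into $L^\infty(\mathbb R)$. After translation and multiplication by a fixed cutoff, we find $\omega_n\in C_c^\infty(-1/8,1/8)$ with $\omega_n(0)=1$ and $\|\omega_n\|_{H^{b,q}}\to0$.

Let $g_n$ be the corresponding standing spike if $p\le2$, and the travelling spike otherwise. By (22), $f_n=g_n'\to0$ in $H^{b-1,p}$, hence in $H^{s,p}$. On the other hand, $u_n'$ is supported in $[1/8,5/8]$, and $\int_0^1u_n'(t,x)\,dt\ge1$ for all $x$. □

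### 6.2. The convergence orders are exact

**Theorem 6.2.** *Assume (2), let $H$ and $\phi$ be as above, and let $u_0=0$. There is $c=c(s,p)>0$ with the following properties.*

*(i) For every $N$ there is a smooth $f$ with $\|f\|_Y\le1$ such that $|u(1)-U^N|\ge cN^{-s-1/2}$ on every partition with $N$ steps.*

*(ii) For every partition there is a smooth $f$ with $\|f\|_Y\le1$ such that $|u(1)-U^N|\ge c\,\tau^{s+1-1/p}$.*

*In particular, (19) is sharp, and (18) is sharp already on uniform partitions.*

**Proof.** Fix $\beta\in C_c^\infty(-1,1)$ with $\max\beta=1$. The exact and the discrete problems are positively homogeneous, so it suffices to find forces with $\|f\|_Y\le C$.

(i) Put $\varepsilon=1/(16N)$ and $\omega=\varepsilon^{\sigma-1/2}\beta(\cdot/\varepsilon)$, so that $\|\omega\|_{H^{\sigma,2}}\le C$. Let $f$ be the time derivative of $g_\omega^{\rm tr}$. Then $\|f\|_Y\le C$ by (22), where for $p<2$ we also use $H^{s,2}(0,1;H)\subset Y$. The exact solution satisfies $u(1,x)=\varepsilon^{\sigma-1/2}$ for all $x$.

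Take any partition with $N$ steps. The set of $x$ for which $(1+x)/4$ lies within $\varepsilon$ of a node has measure at most $8\varepsilon(N-1)<1/2$. For all other $x$, the spike vanishes at every node, and hence $U^N(x)=0$. Thus $|u(1)-U^N|\ge\varepsilon^{\sigma-1/2}/\sqrt2$.

(ii) Let $t_*$ be the midpoint of a longest interval, and put

$$g(t,x)=-\tau^{\sigma-1/p}\beta\big(2(t-t_*)/\tau\big).$$

By scaling, $\|g'\|_Y\le C$. The function $g$ vanishes at all nodes, so $U^N=0$, whereas $|u(1)|=\tau^{\sigma-1/p}$. □
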